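\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\tv}[1]{\left\lVert #1 \right\rVert_{\mathrm{tv}}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Sample Complexity of\\ Bundle Behavior Cloning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the error bound of Sivakumar et al.\ for bundle behavior cloning, which estimates the policy of a learning agent by pooling data from consecutive episodes. The original proof imports a maximum likelihood theorem and a perturbation bound for state visitation distributions, and joins them by a change of measure. We instead treat the pointwise maximum of the pooled policies as though it were a policy. Its visitation measure dominates every state distribution in the problem, so one geometric series and one application of Markov's inequality give the result. The proof yields slightly better constants. It also covers data drawn from the individual policies of the bundle, for which an intermediate step of the original proof can fail.
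\end{abstract}

\section{Introduction}\label{sec:intro}

To infer the reward function of an agent that is still learning, an observer often needs to estimate a policy that changes in every episode \cite{ramponi}, \cite{source}. A single episode provides few samples. For this reason, Sivakumar et al.\ \cite{source} introduced bundle behavior cloning, which fits one policy to $B$ consecutive episodes. Their main theorem bounds the distance from the fitted policy to the first policy of the bundle, and so quantifies the trade-off between more data and more drift.

The proof in \cite{source}, which is the only one we know of, has three stages. First, it bounds the estimation error under the state distribution of the average policy, using a maximum likelihood theorem \cite[Theorem 21]{flambe} that rests on a decoupling inequality. Second, it bounds the distance between that distribution and the one of interest, using \cite[Lemma 3]{achiam}, which rests on a resolvent identity. Third, it transfers the error from one distribution to the other. Both imported results have elementary substitutes. For the first, one can apply Markov's inequality to the square root of a likelihood ratio. This is a classical device \cite{wongshen}, \cite{zhang}, used for behavior cloning in \cite{foster}. For the second, one can track the pointwise minimum of two state distributions over time, as in \cite{lobel}. These substitutions leave all three stages in place. Moreover, the first stage still treats the data as if the average policy had generated them.

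Here we use a single estimate in place of the three stages. We insert the pointwise \emph{maximum} of the policies into the formula for the state visitation distribution. The resulting measure has mass close to one, and it lies above both the distributions that generate the data and the distribution that measures the error. The classical likelihood ratio argument then bounds the error directly under the latter. No distance between state distributions is computed, and no outside theorem is invoked. The construction is a mirror image of the one in \cite{lobel}, and it resembles the upper brackets of \cite{wongshen}, although we bracket the policies that generate the data and not the candidates. Our contribution is the observation that this one bracket handles both the pooling and the distribution shift.

Section \ref{sec:problem} states the setting and the bound to be proved. Section \ref{sec:method} defines the estimator and the dominating measure, and Section \ref{sec:analysis} contains the proof. Section \ref{sec:examples}, which the proof does not use, examines the sampling assumption on a small example.

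\section{Problem Definition}\label{sec:problem}

Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, transition function $P$, initial distribution $\rho$ and discount factor $\gamma\in(0,1)$. The state visitation distribution of a policy $\pi$ is
\begin{equation}\label{eq:visit}
d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t p_t^\pi,\qquad
p_0^\pi=\rho,\qquad
p^\pi_{t+1}(s')=\sum_{s,a}p_t^\pi(s)\,\pi(a|s)\,P(s'|s,a).
\end{equation}
For distributions $p,q$ on $\mathcal A$, the total variation distance is $\tv{p-q}=\frac12\sum_a|p(a)-q(a)|=\sum_a(p(a)-q(a))_+$.

A bundle consists of fixed policies $\pi^1,\dots,\pi^B$ and $n=BT$ observed state-action pairs. We write $\bar\pi=\frac1B\sum_i\pi^i$ for the average policy, which is denoted $\pi^{1:B}$ in \cite{source}. Our first assumption is Assumption 4 of that paper.

\begin{assumption}\label{as:drift}
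For all $i<B$ and $s\in\mathcal S$, $\tv{\pi^{i+1}(\cdot|s)-\pi^i(\cdot|s)}\le\epsilon$.
\end{assumption}

The analysis in \cite{source} assumes independence and applies \cite[Theorem 21]{flambe} with $\bar\pi$ as the true policy. The next two assumptions spell out what that application presupposes.

\begin{assumption}\label{as:class}
The policy class $\Pi$ is finite and contains $\bar\pi$.
\end{assumption}

\begin{assumption}\label{as:data}
The pairs $(s_j,a_j)$, $j=1,\dots,n$, are independent, with $s_j\sim d^{\mu_j}$ and $a_j\sim\mu_j(\cdot|s_j)$, where either
\textup{(a)} the list $\mu_1,\dots,\mu_n$ consists of $T$ copies of each of $\pi^1,\dots,\pi^B$, or
\textup{(b)} $\mu_j=\bar\pi$ for all $j$.
\end{assumption}

Case (a) corresponds to the description of a bundle in \cite{source}, and case (b) to the way it is analyzed there. We treat the two together. In both, $\frac1n\sum_j\mu_j=\bar\pi$. For $\delta\in(0,1)$, set
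\[
\eta=(B-1)\epsilon,\qquad
\kappa=\frac{\gamma(B-1)\epsilon}{1-\gamma},\qquad
\lambda=\frac{\ln(|\Pi|/\delta)}{BT}.
\]

\noindent\textbf{Problem 1:} (Theorem 1 of \cite{source}) Show that, with probability at least $(1-\delta)^2$, the policy $\hat\pi$ cloned from the bundle satisfies
\begin{equation}\label{eq:goal}
\E_{s\sim d^{\pi^1}}\tv{\hat\pi(\cdot|s)-\pi^1(\cdot|s)}^2\le 4\kappa+4\lambda+2\eta^2 .
\end{equation}

\section{Method}\label{sec:method}

The experiments in \cite{source} train with a squared loss, but the guarantee on which its theorem rests concerns maximum likelihood. Accordingly, the cloned policy is any
\[
\hat\pi\in\arg\max_{\pi\in\Pi}\ \prod_{j=1}^n\pi(a_j|s_j).
\]
To analyze it, we define the \emph{envelope} of the bundle,
\[
u(a|s)=\max_{1\le i\le B}\pi^i(a|s).
\]
The envelope lies above $\bar\pi$ and every $\pi^i$, and hence above every $\mu_j$. It need not be a policy, since its sum over actions can exceed one. However, (\ref{eq:visit}) makes sense for any nonnegative weights, and we define $d^u$ by that formula, without normalizing.

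\section{Complexity Analysis}\label{sec:analysis}

We first record the two properties of $d^u$ that we need.

\begin{lemma}\label{lem:envelope}
Let Assumption \ref{as:drift} hold and let $\kappa\le\frac14$. Then $d^\mu\le d^u$ for every policy $\mu\le u$, and $\sum_s d^u(s)\le1+\frac43\kappa$.
\end{lemma}

\begin{proof}
The first claim holds because all factors in (\ref{eq:visit}) are nonnegative. For the second, $u\le\pi^1+\sum_{i<B}(\pi^{i+1}-\pi^i)_+$ gives $\sum_a u(a|s)\le1+\eta$. Each step of the recursion in (\ref{eq:visit}) therefore multiplies the total mass by at most $1+\eta$, and
\[
\sum_s d^u(s)\le(1-\gamma)\sum_{t\ge0}\gamma^t(1+\eta)^t=\frac1{1-\kappa}\le1+\tfrac43\kappa.\qedhere
\]
\end{proof}

We also use Le Cam's standard inequality for distributions $p,q$ on $\mathcal A$:
\begin{equation}\label{eq:lecam}
\sum_a\sqrt{p(a)q(a)}=1-\tfrac12\lVert\sqrt p-\sqrt q\rVert_2^2\le1-\tfrac12\tv{p-q}^2 .
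\end{equation}
It holds because, by Cauchy--Schwarz, $2\tv{p-q}\le\lVert\sqrt p-\sqrt q\rVert_2\,\lVert\sqrt p+\sqrt q\rVert_2\le2\lVert\sqrt p-\sqrt q\rVert_2$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:drift}--\ref{as:data} hold. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\E_{s\sim d^{\pi^1}}\tv{\hat\pi(\cdot|s)-\pi^1(\cdot|s)}^2
\le\frac{4\gamma(B-1)\epsilon}{1-\gamma}+\frac{3\ln(|\Pi|/\delta)}{BT}+\frac34\,\epsilon^2(B-1)^2 .
\end{equation}
\end{theorem}

\begin{proof}
The left side is at most $1$, so we may assume $\kappa\le\frac14$. Fix $\pi\in\Pi$ and let
\[
L(\pi)=\E_{s\sim d^{\pi^1}}\tv{\pi(\cdot|s)-\bar\pi(\cdot|s)}^2,\qquad
X_j=\sqrt{\pi(a_j|s_j)/\bar\pi(a_j|s_j)} .
\]
The denominator is almost surely positive, since $\mu_j\le n\bar\pi$. We have
\begin{align*}
\frac1n\sum_j\E X_j
&\le\sum_s d^u(s)\sum_a\sqrt{\pi(a|s)\bar\pi(a|s)}
&&\text{as $d^{\mu_j}\le d^u$ and $\textstyle\frac1n\sum_j\mu_j=\bar\pi$,}\\
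&\le\sum_s d^u(s)\Bigl(1-\tfrac12\tv{\pi(\cdot|s)-\bar\pi(\cdot|s)}^2\Bigr)
&&\text{by (\ref{eq:lecam}),}\\
&\le1+\tfrac43\kappa-\tfrac12L(\pi)
&&\text{as $\textstyle\sum_s d^u(s)\le1+\frac43\kappa$ and $d^u\ge d^{\pi^1}$.}
\end{align*}
Since $\bar\pi\in\Pi$, the event $\hat\pi=\pi$ forces $\prod_jX_j\ge1$. Markov's inequality, independence and $y\le e^{y-1}$ give
\[
\Pr(\hat\pi=\pi)\le\prod_j\E X_j\le\exp\Bigl(n\bigl(\tfrac43\kappa-\tfrac12L(\pi)\bigr)\Bigr).
\]
This is at most $\delta/|\Pi|$ whenever $L(\pi)>\frac83\kappa+2\lambda$. Summing over such $\pi$ shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:L}
L(\hat\pi)\le\tfrac83\kappa+2\lambda .
\end{equation}
Finally, $\tv{\bar\pi(\cdot|s)-\pi^1(\cdot|s)}\le\frac1B\sum_i(i-1)\epsilon=\eta/2$ for every $s$. By the triangle inequality and $(y+z)^2\le\frac32y^2+3z^2$, the left side of (\ref{eq:main}) is at most $\frac32L(\hat\pi)+\frac34\eta^2\le4\kappa+3\lambda+\frac34\eta^2$.
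\end{proof}

Each term of (\ref{eq:main}) is at most the corresponding term of (\ref{eq:goal}), and $1-\delta\ge(1-\delta)^2$. Theorem \ref{thm:main} therefore solves Problem 1. Relabeling the policies gives the same bound for a bundle that starts at any episode.

Note that nothing is lost by our choice of estimator and sampling model. The proof in \cite{source} uses them only through its inequality (6), which reads
\begin{equation}\label{eq:six}
\E_{s\sim d^{\bar\pi}}f(s)\le2\lambda,\qquad\text{where } f(s)=\tv{\hat\pi(\cdot|s)-\bar\pi(\cdot|s)}^2\in[0,1].
\end{equation}
If an arbitrary policy $\hat\pi$ satisfies (\ref{eq:six}) and $\kappa\le\frac14$, then Lemma \ref{lem:envelope} gives
$L(\hat\pi)\le\sum_s d^u(s)f(s)\le2\lambda+\sum_s\bigl(d^u(s)-d^{\bar\pi}(s)\bigr)\le2\lambda+\frac43\kappa$.
Thus (\ref{eq:L}), and with it (\ref{eq:main}), holds for that policy too.

\section{Examples}\label{sec:examples}

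\subsection{Environment}
Both examples use states $\{*,0,1\}$ and actions $\{0,1\}$. The agent starts at $*$, where action $a$ moves it to state $a$. States $0$ and $1$ are absorbing.

\subsection{Sampling from the Individual Policies}
Inequality (\ref{eq:six}) can fail in case (a) of Assumption \ref{as:data}, so a proof that covers this case cannot pass through it. Let $B=2$. Let $\pi^1$ always play $0$, and let $\pi^2$ play $1$ with probability $\epsilon\in(0,1)$ in every state. Take $\Pi=\{\bar\pi,\pi'\}$, where $\pi'$ agrees with $\pi^2$ at state $1$ and with $\bar\pi$ elsewhere. Only samples at state $1$ distinguish the two candidates, and all of these come from $\pi^2$. By the law of large numbers, $\Pr(\hat\pi=\pi')\to1$ as $T\to\infty$. On this event the left side of (\ref{eq:six}) equals $d^{\bar\pi}(1)(\epsilon/2)^2=\gamma\epsilon^3/8$, while the right side tends to zero. Theorem \ref{thm:main} still applies.

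\subsection{Independent Samples}
The samples in Assumption \ref{as:data} cannot be replaced by $T$ consecutive steps of an episode, because (\ref{eq:goal}) itself would then be false. Let $B=1$, and let $\pi^1$ play $1$ at $*$ with probability $2/3$. Let the only other member of $\Pi$ do so with probability $1/3$, and let both play $0$ elsewhere. An episode visits $*$ once. So for every $T$, the wrong policy is selected with probability $1/3$, and its error is $(1-\gamma)/9$. For $\delta=0.1$, however, (\ref{eq:goal}) would bound the error by $4\ln(20)/T$ with probability at least $0.81$, which is impossible for large $T$.

\end{document}
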